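# Regression rates for Gaussian SVMs on domains without an extension operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eberts and Steinwart proved that least squares support vector machines (SVMs) with Gaussian kernels learn Sobolev functions at essentially the minimax rate if the input domain has an extension operator. We ask whether the algorithm needs this operator, or only the proof. We show that Gaussian SVMs are adaptively optimal, up to logarithms, on every bounded open set that satisfies a Poincaré inequality, including arbitrarily sharp outward cusps. On power cusps every Matérn kernel loses a power of the sample size. On sets that are nowhere thin, in contrast, a target is learned at a given rate with polynomially small regularization exactly when it has an extension of the corresponding smoothness. Finally, we determine the worst-case rate of Gaussian SVMs on Hölder domains. It is polynomially suboptimal for every Hölder exponent below one.

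**AMS subject classifications:** Primary 62G08; secondary 46E35, 41A25, 68Q32.
**Keywords:** least squares regression, support vector machines, extension domains.

## 1 Introduction

Let $D=((x_1,y_1),\dots,(x_n,y_n))$ be an i.i.d. sample from a distribution P on $X\times[-1,1]$, where $X\subset\mathbb R^d$, and let $f^*(x):=\mathbb E(y|x)$. A least squares SVM estimates $f^*$ by

$$f_{D,\lambda,\gamma}:=\arg\min_{f\in H_\gamma}\ \lambda\|f\|_{H_\gamma}^2+\frac1n\sum_{i=1}^n(y_i-f(x_i))^2, \tag{1}$$

where $H_\gamma$ is the reproducing kernel Hilbert space (RKHS) of $k_\gamma(x,x'):=\exp(-|x-x'|^2/\gamma^2)$ on $\mathbb R^d$.

Eberts and Steinwart [4] showed that this method learns every $f^*$ in the Sobolev space $W_2^m(X)$ at the rate $n^{-2m/(2m+d)+\xi}$ for all $\xi>0$. They extend $f^*$ to $\mathbb R^d$ and convolve the extension with a combination of Gaussians, so they assume throughout that $X$ has an extension operator. Later work reduces $n^\xi$ to logarithms and treats anisotropic smoothness, low intrinsic dimension and fixed widths [5, 8, 9, 13]. It assumes either a Lipschitz domain or a target whose smoothness is measured using values outside $X$. The algorithm, however, never sees such values. This raises the question of whether it needs an extension at all.

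By a theorem of Hajłasz, Koskela and Tuominen [7], a domain with a bounded extension operator $W_2^m(X)\to W_2^m(\mathbb R^d)$ satisfies

$$|X\cap B(x,h)|\ge c\,h^d,\qquad x\in X,\ 0<h\le1. \tag{2}$$

We call such sets *thick*. Extension can thus fail because $X$ is thin, as at an outward cusp. It can also fail because nearby points are poorly connected within $X$, as between the teeth of a comb. We show that Gaussian SVMs overcome the first obstruction but not the second.

- A Poincaré inequality on $X$ suffices for the rate $n^{-2m/(2m+d)}$, up to logarithms. Thickness is not needed (Corollary 3.3).
- Sobolev kernels do not share this property. If $2m\ge d$, each of them is polynomially suboptimal on each power cusp (Theorem 3.4).
- On thick sets, the theorem of [4] has a converse for each individual target: learning implies extension (Theorem 4.1).
- On domains with $\beta$-Hölder boundary, $\beta<1$, the worst-case rate of Gaussian SVMs is $n^{-2m\beta/(2m\beta+d)}$ up to logarithms, and another estimator is polynomially faster (Theorem 4.2).

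We now fix assumptions and notation. The set $X\subset[-1,1]^d$ is open and non-empty, and $\mathrm P_X$ is the uniform distribution on $X$. For $m\in\mathbb N$, the space $W_2^m(X)$ is defined through weak derivatives in $X$, and $\mathcal P_m(X)$ is the set of all P with $\|f^*\|_{W_2^m(X)}\le1$. We call P *noisy* if $\operatorname{Var}(y|x)\ge\sigma^2$ for some $\sigma>0$ and all $x$. We write $\widehat f$ for $f$ clipped at $\pm1$, and

$$\mathcal E(f):=\|\widehat f-f^*\|^2_{L_2(\mathrm P_X)},\qquad \mathcal E_n(\lambda,\gamma):=\mathbb E\,\mathcal E(f_{D,\lambda,\gamma}).$$

Widths are taken from $\Gamma_n:=[n^{-1/d}\ln n,1]$, which reaches down to the spacing of the sample up to a logarithm. In our lower bounds, $\lambda$ and $\gamma$ may depend on P and $n$, but not on the sample.

The constants $c,C>0$ may change from line to line and never depend on $n,\lambda,\gamma$ or $h$. We write $a_n\lessapprox b_n$ if $a_n\le C(\ln n)^Cb_n$ for all large $n$. The coordinates of $x$ are $x^{(1)},\dots,x^{(d)}$, and $\Pi_r$ is the space of polynomials of degree less than $r$.

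Section 2 bounds the approximation error without extending the target. Section 3 treats thin domains, and Section 4 treats thick domains and Hölder domains. All proofs are in Section 5.

## 2 Intrinsic estimates on the approximation error

We replace the modulus of smoothness by the error of local polynomial approximation. This way of measuring smoothness goes back to Brudnyi, see [16].

**Definition 2.1.** For $h\in(0,1]$ and $z\in h\mathbb Z^d$, let $Q_z:=z+[-2h,2h]^d$. For $r\in\mathbb N$ and $f\in L_2(\mathrm P_X)$, put

$$E_r(f,h)^2:=\sum_{z\in h\mathbb Z^d}\ \inf_{p\in\Pi_r}\int_{Q_z}|f-p|^2\,d\mathrm P_X .$$

The first result holds for every $X$.

**Theorem 2.2.** *Let $f:X\to[-1,1]$ be measurable, $r\in\mathbb N$, $h\in(0,1]$, $n\ge3$ and $0<\gamma\le h/\sqrt{4r\ln n}$. Then there is an $f_0\in H_\gamma$ with*

$$\|f_0\|_{H_\gamma}\le C\gamma^{-d}n^{r-1},\qquad \|f_0-f\|^2_{L_2(\mathrm P_X)}\le E_r(f,h)^2+C/n,$$

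*where $C$ depends only on $r$, $d$ and $|X|$.*

Near a thin part of $X$, the function $f_0$ can be polynomially large in $n$. This is affordable because the metric entropy of a ball in $H_\gamma$ grows only polylogarithmically with its radius.

To bound $E_r$ we use the following standard condition, cf. [10].

**Definition 2.3.** The set $X$ *satisfies a Poincaré inequality* if there is a $C_0\ge1$ such that

$$\inf_{a\in\mathbb R}\|g-a\|_{L_2(X\cap B(x,h))}\le C_0h\,\|\nabla g\|_{L_2(X\cap B(x,C_0h))}$$

for all $x\in X$, $0<h\le1/C_0$ and $g\in W_2^1(X)$.

**Example 2.4.** Let $d\ge2$, and let $\psi:[0,1]\to[0,1]$ be increasing, Lipschitz continuous and positive on $(0,1]$. Then the cusp

$$X_\psi:=\{(t,z)\in(0,1)\times\mathbb R^{d-1}:|z|<\psi(t)\}$$

satisfies a Poincaré inequality. If $\psi(t)=o(t)$, as for $t^\kappa$ with $\kappa>1$ or for $e^{-1/t}$, then (2) fails. In this case $X_\psi$ has no extension operator for any $m$.

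We call $X$ a *$\beta$-Hölder domain* if near each boundary point it coincides, after a rigid motion, with $\{x^{(d)}<\varphi(x^{(1)},\dots,x^{(d-1)})\}$ for a $\beta$-Hölder continuous $\varphi$.

**Theorem 2.5.** *Let $f\in W_2^m(X)$ and $h\in(0,1]$.*

*(a) If $X$ satisfies a Poincaré inequality, then $E_m(f,h)\le Ch^m\|f\|_{W_2^m(X)}$.*

*(b) If $d\ge2$ and $X$ is a $\beta$-Hölder domain, then $E_m(f,h)\le Ch^{m\beta}\|f\|_{W_2^m(X)}$.*

## 3 Learning rates on thin domains

We begin with an oracle inequality that makes no assumption on the shape of $X$.

**Theorem 3.1.** *Let $r\in\mathbb N$, $n\ge3$, $0<\lambda\le n^{-2r-1}$ and $\gamma\ge n^{-1/d}$, and assume that $h:=\gamma\sqrt{4r\ln n}\le1$. Then*

$$\mathcal E_n(\lambda,\gamma)\le2E_r(f^*,h)^2+C\,\frac{\gamma^{-d}\ln^{d+1}(1/\lambda)}n,$$

*where $C$ depends only on $r$, $d$ and $|X|$.*

As in [4], the TV-SVM solves (1) on the first half of the sample for each candidate pair $(\lambda,\gamma)$. It then selects the clipped solution with the smallest empirical risk on the second half. Our candidates are $\lambda\in\{n^{-1},\dots,n^{-\lceil\ln n\rceil}\}$ and the powers of two in $\Gamma_n$. We denote the result by $f_{\rm TV}$.

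**Corollary 3.2.** *If $E_r(f^*,h)\le Ch^s$ for some $r\in\mathbb N$, $s>0$ and all $h\in(0,1]$, then $\mathbb E\,\mathcal E(f_{\rm TV})\lessapprox n^{-2s/(2s+d)}$.*

**Corollary 3.3.** *If $X$ satisfies a Poincaré inequality, then for every $m\in\mathbb N$*

$$\sup_{\mathrm P\in\mathcal P_m(X)}\mathbb E\,\mathcal E(f_{\rm TV})\lessapprox n^{-\frac{2m}{2m+d}}.$$

Since $X$ contains a cube, no estimator has a better exponent [19]. The TV-SVM knows neither $m$ nor $X$.

To compare with kernels of finite smoothness, call $\Phi((x-x')/\gamma)$ a *Sobolev kernel of order $\nu>d/2$* if $\Phi$ is continuous and its Fourier transform is comparable to $(1+|\omega|^2)^{-\nu}$. Matérn and Wendland kernels are of this form.

**Theorem 3.4.** *Let $2m\ge d\ge2$, $\kappa>1$ and $X=X_\psi$ with $\psi(t)=t^\kappa$. Replace $k_\gamma$ in (1) by a Sobolev kernel of any order $\nu>d/2$, and put*

$$\theta:=\min\Big\{1,\frac{2m}{1+\kappa(d-1)}\Big\},\qquad \eta:=\frac{(\theta\kappa-1)(d-1)}{2\nu}.$$

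*Then $\eta>0$, and for all large $n$*

$$\sup_{\mathrm P\in\mathcal P_m(X)}\ \inf_{\lambda>0,\ \gamma\in\Gamma_n}\mathcal E_n(\lambda,\gamma)\ge c\,n^{-\frac{2m}{2m+d+d\eta}}.$$

For example, take $m=2$ on the planar cusp $|z|<t^3$. The Gaussian kernel attains $n^{-2/3}$ up to logarithms, while the Matérn kernel of the matching order $\nu=2$ cannot beat $n^{-4/7}$. We do not claim that the exponent in Theorem 3.4 is sharp.

Let us relate these results to earlier ones. On regular domains, Sobolev kernels attain the minimax rate [18], and [4] shows that Gaussian kernels essentially match them. On cusps, Gaussian kernels are strictly better than all of them. Wenzel, Santin and Haasdonk [21] show that convergence rates for kernel interpolation persist on non-Lipschitz subdomains. There is no conflict, because their targets are restrictions of functions in the RKHS on the larger set. Note also that Theorem 3.4 concerns translation invariant kernels. It says nothing about kernels built from a known $X$.

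## 4 Learning rates on thick domains and on Hölder domains

On a thick set, an extension of the target is necessary as well as sufficient. Here $B^s_{2,\infty}(\mathbb R^d)$ is the Besov space used in [4].

**Theorem 4.1.** *Let $X$ be thick, P noisy and $s>0$. The following are equivalent.*

*(i) There are $A>0$, $\lambda_n\ge n^{-A}$ and $\gamma_n\in\Gamma_n$ such that $\mathcal E_n(\lambda_n,\gamma_n)=O(n^{-2s/(2s+d)+\xi})$ for all $\xi>0$.*

*(ii) For every $s'\in(0,s)$, the target $f^*$ is the restriction of a function in $B^{s'}_{2,\infty}(\mathbb R^d)$.*

*Without thickness, (i) does not imply (ii).*

The next theorem shows that the Lipschitz condition on $\partial X$ cannot be weakened on the Hölder scale. Its lower bound covers all $\lambda>0$, including the exponentially small values used with a fixed width in [13].

**Theorem 4.2.** *Let $d\ge2$, $m\in\mathbb N$ and $0<\beta<1$.*

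*(a) On every $\beta$-Hölder domain,*
$$\sup_{\mathrm P\in\mathcal P_m(X)}\mathbb E\,\mathcal E(f_{\rm TV})\lessapprox n^{-\frac{2m\beta}{2m\beta+d}}.$$

*(b) There are a $\beta$-Hölder domain $X$ and a single $\mathrm P\in\mathcal P_m(X)$ with*
$$\inf_{\lambda>0,\ \gamma\in\Gamma_n}\mathcal E_n(\lambda,\gamma)\gtrapprox n^{-\frac{2m\beta}{2m\beta+d}}.$$

*(c) Let $d_\beta:=\max\{d,(d-1)/\beta\}$. On every $\beta$-Hölder domain there is an estimator $g_D$, depending on $X$ and $m$, with*
$$\sup_{\mathrm P\in\mathcal P_m(X)}\mathbb E\,\mathcal E(g_D)\lessapprox n^{-\frac{2m}{2m+d_\beta}}.$$

Since $d_\beta<d/\beta$, Gaussian SVMs are polynomially suboptimal for every $\beta<1$. If $\beta\ge1-1/d$, the rough boundary leaves the minimax exponent unchanged, so the whole loss is due to the method.

The geometric ingredients have precedents. Shvartsman [16] describes restrictions of Besov spaces to thick sets by local polynomial approximation, and we reprove the case we need. Extension from Hölder domains with smoothness reduced from $m$ to $m\beta$ is due to Burenkov, see [3], so (a) is to be expected from [4]. The partition behind (c) is in the spirit of Netrusov and Safarov [14]. That Euclidean smoothers leak across narrow gaps is familiar in spatial statistics [15]. To our knowledge, the implication (i)⇒(ii) and the lower bound (b) are new. Like the saturation bounds in [12], they rest on a bias–variance decomposition conditional on the inputs.

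## 5 Proofs

We use two classical facts. First, for every $v\in\mathbb R^d$, the functions

$$\sqrt{2^{|\alpha|}/\alpha!}\ \big((x-v)/\gamma\big)^\alpha\,k_\gamma(x,v),\qquad\alpha\in\mathbb N_0^d, \tag{3}$$

form an orthonormal basis of $H_\gamma$ [17, Section 4.4]. Hence every $f\in H_\gamma$ is entire, and

$$|f(\zeta)|\le e^{2|\operatorname{Im}\zeta|^2/\gamma^2}\|f\|_{H_\gamma},\qquad\|\partial^\alpha f\|_\infty\le C_\alpha\gamma^{-|\alpha|}\|f\|_{H_\gamma}. \tag{4}$$

Second, the Remez inequality of Brudnyi and Ganzburg [2] states that, for a cube $Q$, a measurable $A\subset Q$ of positive measure and $p\in\Pi_r$,

$$\sup_Q|p|\le(4d\,|Q|/|A|)^{r-1}\sup_A|p|. \tag{5}$$

We also note that comparing with $f=0$ in (1) gives $\lambda\|f_{D,\lambda,\gamma}\|_{H_\gamma}^2\le1$.

### 5.1 Proofs of Section 2

*Proof of Theorem 2.2.* If $\mathrm P_X(Q_z)\le|Q_z|/n$, put $p_z:=0$. The masses of these cubes sum to at most $C/n$. Otherwise, let $p_z$ be the orthogonal projection of $f$ onto $\Pi_r$ in $L_2(\mathrm P_X|_{Q_z})$. Then $|p_z|\le\sqrt2$ on at least half of the mass of $Q_z$, hence on a set of volume at least $c|Q_z|/n$. By (5), $\sup_{Q_z}|p_z|\le Cn^{r-1}$.

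For $v\in z+[-h/2,h/2)^d$ write $z(v):=z$. Then

$$p_{z(v)}(x)=\sum_{|\alpha|<r}c_\alpha(v)\big((x-v)/h\big)^\alpha,\qquad|c_\alpha(v)|\le Cn^{r-1},$$

and $p_{z(v)}=0$ unless $v\in[-4,4]^d$. Define

$$f_0(x):=(\pi\gamma^2)^{-d/2}\int_{\mathbb R^d}p_{z(v)}(x)\,k_\gamma(x,v)\,dv.$$

By (3) and $\gamma\le h$, the integrand has $H_\gamma$-norm at most $Cn^{r-1}$. This proves the norm bound.

For $x\in X$, Jensen's inequality gives

$$|f_0(x)-f(x)|^2\le(\pi\gamma^2)^{-d/2}\int|p_{z(v)}(x)-f(x)|^2\,k_\gamma(x,v)\,dv.$$

If $|v-x|\le h$, then $x\in Q_{z(v)}$. These $v$ contribute at most $\sum_{z:\,x\in Q_z}|p_z(x)-f(x)|^2$, whose $\mathrm P_X$-integral is at most $E_r(f,h)^2+C/n$. The remaining $v$ contribute at most

$$Cn^{2r-2}\int_{|u|>h/\gamma}|u|^{2r}e^{-|u|^2}du\le Cn^{2r-2}e^{-h^2/(2\gamma^2)}\le Cn^{-2}.\qquad\square$$

*Proof of Example 2.4.* Let $L$ be the Lipschitz constant of $\psi$, and parametrize $X_\psi$ by $\Psi(t,u):=(t,\psi(t)u)$ with $|u|<1$. Fix $x=\Psi(t_0,u_0)$, and put $I:=(t_0-h,t_0+h)\cap(0,1)$ and $\bar\psi:=\sup_I\psi$. If $\Psi(t,u)\in B(x,h)$, then $t\in I$ and

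$$\bar\psi|u-u_0|\le|\psi(t)u-\psi(t_0)u_0|+4Lh<(1+4L)h.$$

Let $V$ be the convex set of all $u$ with $|u|<1$ and $\bar\psi|u-u_0|<(1+4L)h$, and let $U:=\Psi(I\times V)$. Then $X\cap B(x,h)\subset U\subset X\cap B(x,Ch)$.

Under $\Psi$, Lebesgue measure on $U$ becomes the product measure $\psi(t)^{d-1}dt\,du$. Since $\psi$ increases, every locally absolutely continuous $G$ on $I=(a,b)$ satisfies

$$|G(t)-G(b)|^2\psi(t)^{d-1}\le2h\int_I|G'|^2\psi^{d-1}$$

whenever the right side is finite. So the first factor has Poincaré constant at most $2h$. The second has Poincaré constant at most $\operatorname{diam}V\le Ch/\bar\psi$, by the Payne–Weinberger inequality for convex sets [1].

The variance under a product measure is at most the sum of the expected variances in the two factors. Since $|\partial_t(g\circ\Psi)|\le(1+L)|\nabla g|\circ\Psi$ and $|\nabla_u(g\circ\Psi)|\le\bar\psi\,|\nabla g|\circ\Psi$, we obtain $\inf_a\|g-a\|_{L_2(U)}\le Ch\|\nabla g\|_{L_2(U)}$. $\square$

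*Proof of Theorem 2.5.* Since $E_m(f,h)\le C\|f\|_{L_2(X)}$, we may assume that $h$ is small.

(a) Fix $x\in X\cap Q_z$ and put $\bar h:=5\sqrt d\,h$. We construct $p\in\Pi_m$ from the top degree down. Applying the Poincaré inequality to the derivatives of order $m-1$, choose the coefficients of degree $m-1$ such that

$$\|\nabla^{m-1}(f-p)\|_{L_2(X\cap B(x,C_0^{m-1}\bar h))}\le Ch\|\nabla^mf\|_{L_2(X\cap B(x,C_0^m\bar h))}.$$

Choose the coefficients of degree $m-2$ in the same way on the next smaller ball, and so on. After $m$ steps,

$$\|f-p\|_{L_2(X\cap Q_z)}\le Ch^m\|\nabla^mf\|_{L_2(X\cap B(x,Ch))}.$$

These balls have bounded overlap, so (a) follows by squaring and summing.

(b) Cover $\overline X$ by finitely many rotated closed boxes, each with a neighbourhood in which $X$ is the subgraph of a $\beta$-Hölder function $\varphi$. For interior boxes, $\varphi$ is a constant. It suffices to work near one box, in its coordinates.

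Let $t$ be small, $i\in\mathbb Z$, and let $Q'\subset\mathbb R^{d-1}$ be a cube of side at most $t$ on which $\varphi\ge(i-1)t$. We call

$$U:=X\cap\big(Q'\times((i-2)t,(i+2)t)\big)$$

a *column*. It contains the box $R:=Q'\times((i-2)t,(i-1)t)$. Integration along vertical segments gives $\|g\|_{L_2(U)}\le C\|g\|_{L_2(R)}+Ct\|\nabla g\|_{L_2(U)}$. Together with the Poincaré inequality on $R$, this yields $\inf_a\|g-a\|_{L_2(U)}\le Ct\|\nabla g\|_{L_2(U)}$. Iterating as in (a), we find $p_U\in\Pi_m$ with

$$\|f-p_U\|_{L_2(U)}\le Ct^m\|\nabla^mf\|_{L_2(U)}. \tag{6}$$

Now take the cubes $Q'$ of side $3\bar h$ with corners in $\bar h\mathbb Z^{d-1}$. Let $t:=C_1h^\beta$, with $C_1$ so large that $t\ge3\bar h$ and $\varphi$ oscillates by at most $t$ on each $Q'$. The resulting columns have bounded overlap.

Each non-empty $X\cap Q_z$ lies in some $Q'\times[it,(i+2)t)$. Then $\varphi\ge(i-1)t$ on $Q'$, so $X\cap Q_z$ lies in a column $U$, and we use $p_U$ on $Q_z$. The cubes assigned to one column contribute at most $C\|f-p_U\|^2_{L_2(U)}$ to $E_m(f,h)^2$. Summing the squares of (6) proves (b). $\square$

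### 5.2 Proofs related to thin domains

*Proof of Theorem 3.1.* Let $L_f(x,y):=(y-\widehat f(x))^2-(y-f^*(x))^2$. Then $|L_f|\le4$, $\mathbb EL_f=\mathcal E(f)$ and $\mathbb EL_f^2\le16\mathcal E(f)$. Write $\mathbb E_D$ for the empirical mean. By Bernstein's inequality, $\mathcal E(f)-2\mathbb E_DL_f>t$ has probability at most $e^{-cnt}$. Hence, for a finite class $\mathcal F$,

$$\mathbb E\max_{f\in\mathcal F}\big(\mathcal E(f)-2\mathbb E_DL_f\big)\le C(1+\ln|\mathcal F|)/n. \tag{7}$$

For $\gamma\le1$ and $\varepsilon<1/2$, the unit ball of $H_\gamma$ has metric entropy at most $C\gamma^{-d}\ln^{d+1}(1/\varepsilon)$ in $C([-1,1]^d)$ [20, Lemma 4.5]. Applying (7) to a $1/n$-net of the ball of radius $\lambda^{-1/2}$ gives

$$\mathcal E_n(\lambda,\gamma)\le2\,\mathbb E\,\mathbb E_DL_{f_{D,\lambda,\gamma}}+C\gamma^{-d}\ln^{d+1}(1/\lambda)/n.$$

Clipping does not increase the empirical risk. By (1), the first term is therefore at most $2\lambda\|f_0\|^2_{H_\gamma}+2\|f_0-f^*\|^2_{L_2(\mathrm P_X)}$ for every $f_0\in H_\gamma$. For the $f_0$ of Theorem 2.2 we have $\lambda\|f_0\|^2_{H_\gamma}\le C\lambda n^{2r}\le C/n$, and the claim follows. $\square$

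*Proof of Corollaries 3.2 and 3.3.* Condition on the training half and apply (7) to the candidates on the validation half. This bounds $\mathbb E\,\mathcal E(f_{\rm TV})$ by twice the expected error of any fixed candidate, plus $C\ln n/n$. Apply Theorem 3.1 to the candidate $\lambda=n^{-2r-1}$, $\gamma\asymp n^{-1/(2s+d)}$. This proves Corollary 3.2, and Theorem 2.5(a) then gives Corollary 3.3. $\square$

For the lower bounds, let $k$ be any kernel with RKHS $H$. Put $\mathbf K:=(k(x_i,x_j))_{i,j}$ and $\mathbf k_x:=(k(x_i,x))_i$. The SVM solution is $\sum_iw_i(x)y_i$, where

$$w(x):=(\mathbf K+n\lambda)^{-1}\mathbf k_x.$$

The Euclidean norm $|w(x)|$ is non-increasing in $\lambda$. The function $\bar f:=\sum_iw_if^*(x_i)$ is the solution for noiseless labels, so

$$\lambda\|\bar f\|_H^2\le\frac1n\sum_if^*(x_i)^2. \tag{8}$$

**Lemma 5.1.** *If P is noisy, then, with $c$ depending only on $\sigma$,*

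$$\mathcal E_n(\lambda,\gamma)\ge c\ \mathbb E\int\min\{1,\ |\bar f-f^*|^2+|w|^2\}\,d\mathrm P_X.$$

*Proof.* Since $(f^*)^2\le1-\sigma^2$, every $f$ satisfies

$$|\widehat f-f^*|\ge\min\{|f-f^*|,\sigma^2/2\}. \tag{9}$$

Condition on the inputs and fix $x$. Put $Z:=\sum_iw_i(x)y_i-f^*(x)$ and $v:=|\bar f(x)-f^*(x)|^2+|w(x)|^2$. The labels are independent and bounded, so $\mathbb EZ^2\ge\sigma^2v$ and $\mathbb EZ^4\le Cv^2$. By the Paley–Zygmund inequality, $Z^2\ge\sigma^2v/2$ with probability at least $c$. Now use (9). $\square$

*Proof of Theorem 3.4.* We have $\theta\kappa>1$, because $2m\kappa\ge d\kappa>1+\kappa(d-1)$. Let $\mathcal Fg$ be the Fourier transform of $g$, and put

$$|g|_\nu^2:=\int|\omega|^{2\nu}|\mathcal Fg|^2d\omega,\qquad a:=\lambda\gamma^{-d},\qquad\ell:=\gamma a^{1/(2\nu)}.$$

The Fourier description of the RKHS gives

$$\lambda\|g\|_H^2\asymp a\|g\|^2_{L_2(\mathbb R^d)}+\ell^{2\nu}|g|_\nu^2. \tag{10}$$

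*Step 1: the target.* Let

$$r:=\lfloor\nu\rfloor+1,\quad\delta:=n^{-1/(2m+d+d\eta)},\quad t:=(2r+2)\delta^\theta,\quad V:=t^{1+\kappa(d-1)},\quad b:=c_0\delta^mV^{-1/2}.$$

Then $V\ge\delta^{2m}$, so $b\le c_0$. Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $(1/2,3)$ with $\chi=1$ on $[1,2]$, and define

$$f^*(x):=b\,\chi(x^{(1)}/t)\sin(\pi x^{(1)}/\delta).$$

Its support in $X$ has volume at most $CV$. For small $c_0$ we thus have $\|f^*\|_{W_2^m(X)}\le1$ and $|f^*|\le1/2$. Let $y=f^*(x)\pm1/2$ with equal probabilities. The tube $T:=(t,2t)\times\{|z|<t^\kappa\}$ lies in $X$ and has volume comparable to $V$.

*Step 2: the cost of fitting the target.* Let $g\in W_2^\nu(\mathbb R^d)$ satisfy $|g-f^*|\le b/4$ on $T$, outside a set of volume $|T|/(20r+20)$. We claim that

$$\|g\|^2_{L_2(\mathbb R^d)}\ge c\,\delta^{2m},\qquad\delta^{2\nu(1+\eta)}|g|_\nu^2\ge c\,\delta^{2m}. \tag{11}$$

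Let $\Delta^r$ be the $r$-th difference with step $\delta e_1$. At least a third of the points $x\in T$ satisfy $x+r\delta e_1\in T$ and $|f^*(x)|\ge b/2$. At these points, $f^*(x+j\delta e_1)=(-1)^jf^*(x)$ for $0\le j\le r$. Hence $|g|\ge b/4$ and $|\Delta^rg|\ge b/4$ on at least a quarter of $T$. Since $b^2V=c_0^2\delta^{2m}$, this gives the first bound.

For every $z\in\mathbb R^{d-1}$, Plancherel's theorem in $\omega_1$ and the Cauchy–Schwarz inequality in the remaining variables $\omega'$ give

$$\|\Delta^rg(\cdot,z)\|^2_{L_2(\mathbb R)}\le C\int\min\{1,|\delta\omega_1|\}^{2r}|\omega_1|^{d-1-2\nu}\int|\omega|^{2\nu}|\mathcal Fg|^2d\omega'\,d\omega_1\le C\delta^{2\nu-d+1}|g|_\nu^2.$$

Integrating over $|z|<t^\kappa$ proves the second bound, because $t^{\kappa(d-1)}\delta^{2\nu-d+1}\asymp\delta^{2\nu(1+\eta)}$.

*Step 3: bias.* By (8) and Markov's inequality, $\lambda\|\bar f\|_H^2\le C\delta^{2m}$ with probability at least $1/2$. If on this event $\bar f$ satisfies the hypothesis of Step 2, then (10) and (11) imply

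$$a\le C_1,\qquad\ell\le C_1\delta^{1+\eta} \tag{12}$$

for a constant $C_1\ge1$. So if (12) fails, then with probability at least $1/2$ we have $|\bar f-f^*|>b/4$ on a fixed fraction of $T$. Lemma 5.1 then gives $\mathcal E_n\ge c\delta^{2m}$, as required.

*Step 4: variance.* Assume (12). To bound $|w|$ from below, we may increase $\lambda$ until one of the two inequalities is an equality. Then $\ell\ge\min\{\gamma,\delta^{1+\eta}\}$, so $n\ell^d\to\infty$, while $\ell\to0$.

Fix a closed ball $B_0\subset X$ and a point $x\in B_0$. Let $g$ minimize

$$J(g):=\lambda\|g\|_H^2+\frac1n\sum_ig(x_i)^2\quad\text{subject to } g(x)=1.$$

Then $g/J(g)$ represents evaluation at $x$ in the inner product associated with $J$. Inserting it into the normal equations of (1) yields

$$w_i(x)=\frac{g(x_i)}{nJ(g)}.$$

Comparison with a smooth bump of radius $\ell$ shows that $J(g)\le C\ell^d$ with probability tending to one. On this event, $|g|_\nu\le C\ell^{d/2-\nu}$.

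Split $\mathcal Fg$ at $|\omega|=1/\rho$. By the Cauchy–Schwarz inequality, the high-frequency part of $g$ is bounded by $C\rho^{\nu-d/2}|g|_\nu$. The $r$-th derivatives of the low-frequency part are bounded by $C\rho^{\nu-d/2-r}|g|_\nu$. Take $\rho=\varepsilon\ell$ with a small constant $\varepsilon$. On the cube of side $\rho$ centred at $x$, Taylor's formula then puts $g$ within $1/8$ of some $p\in\Pi_r$.

Divide this cube into $M^d$ congruent subcubes, where $M=M(r,d)$ is large. Since $p(x)\ge7/8$, Markov's inequality for polynomials gives $|p|\ge7/16$, and hence $|g|\ge1/4$, on one subcube. With probability tending to one, every subcube contains at least $cn\ell^d$ inputs. Therefore

$$|w(x)|^2\ge\frac c{n\ell^d}\ge\frac{c\,\delta^{-d(1+\eta)}}n=c\,\delta^{2m}.$$

These estimates are uniform in $x\in B_0$, so Lemma 5.1 completes the proof. $\square$

### 5.3 Proofs related to thick domains and Hölder domains

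From now on the kernel is Gaussian.

**Lemma 5.2.** *Let P be noisy and $f^*\ne0$ in $L_2(\mathrm P_X)$. Then $\mathcal E_n(\lambda,\gamma)\ge c/(n\gamma^d)$ for all large $n$, all $\lambda>0$ and all $\gamma\in\Gamma_n$.*

*Proof.* By Plancherel's theorem, $\|f\|^2_{L_2(\mathbb R^d)}\le C\gamma^d\|f\|_{H_\gamma}^2$. So if $\lambda\ge C_1\gamma^d$ with $C_1$ large, the SVM solution has at most half the $L_2(\mathrm P_X)$-norm of $f^*$, and $\mathcal E_n\ge c$.

Let $\lambda<C_1\gamma^d$. Since $n\gamma^d\ge\ln n$, Chernoff's bound shows that, with probability tending to one, every cube of a grid of mesh $\gamma$ contains at most $Cn\gamma^d$ inputs. The row sums of $\mathbf K$ are then at most $Cn\gamma^d$, so $|w(x)|\ge|\mathbf k_x|/(Cn\gamma^d)$.

For $x$ in a fixed closed ball in $X$, the ball $B(x,\gamma)$ contains at least $cn\gamma^d$ inputs with probability tending to one. Then $|\mathbf k_x|^2\ge cn\gamma^d$, and Lemma 5.1 applies. $\square$

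*Proof of Theorem 4.1.* (ii)⇒(i). Fix an integer $r>s$. By [11], a function in $B_{2,\infty}^{s'}(\mathbb R^d)$ is within $Ch^{s'}$ in $L_2$ of some $g$ with $\|\nabla^rg\|_{L_2}\le Ch^{s'-r}$. The Poincaré inequality on cubes then gives $E_r(f^*,h)\le Ch^{s'}$. Apply Theorem 3.1 with $\lambda_n=n^{-2r-1}$ and $\gamma_n=n^{-1/(2s+d)}$.

(i)⇒(ii). We may assume $f^*\neq0$. Put $\tau:=1/(2s+d)$ and fix $\varepsilon>0$. Lemma 5.2 and (i) give $\gamma_n\ge cn^{-\tau-\varepsilon}$. For small $h$, let $n:=\lceil h^{-1/(\tau+2\varepsilon)}\rceil$, so that $h/\gamma_n\le Cn^{-\varepsilon}$.

Some realization $g$ of the SVM satisfies $\mathcal E(g)\le Cn^{-2s\tau+\varepsilon}$ and $\|g\|_{H_{\gamma_n}}\le n^{A/2}$. Fix an integer $r>s$ with $r\varepsilon\ge A/2+1$. By (4), on $Q_z^*:=z+[-4h,4h]^d$ the function $g$ is within $C/n$ of its Taylor polynomial $p_z\in\Pi_r$. With (9) we obtain

$$\sum_z\int_{Q_z^*}\min\{1,|p_z-f^*|^2\}\,d\mathrm P_X\le Cn^{-2s\tau+\varepsilon}.$$

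Next we remove the truncation. If $Q_z$ meets $X$, then $|X\cap Q_z^*|\ge ch^d$ by thickness. If $|p_z|\le2$ on half of $X\cap Q_z^*$, then $|p_z|\le C$ on $Q_z^*$ by (5), and the truncation changes the integral by at most a constant factor. Otherwise the integral is at least $\mathrm P_X(Q_z^*)/2$, and we may replace $p_z$ by $0$. Thus $E_r(f^*,h)^2\le Cn^{-2s\tau+\varepsilon}$. Given $s'<s$, a small enough $\varepsilon$ yields

$$E_r(f^*,h)\le Ch^{s'},\qquad0<h\le1.$$

It remains to build the extension. For $h_j:=2^{-j}$, take a smooth partition of unity $\phi_{j,z}=\phi((\cdot-z)/h_j)$, $z\in h_j\mathbb Z^d$, with $\phi\ge0$ supported in $[-1,1]^d$. Let $p_{j,z}$ be the minimizers in $E_r(f^*,h_j)$, taken to be $0$ if $Q_z$ misses $X$. Then $F_j:=\sum_z\phi_{j,z}p_{j,z}$ converges to $f^*$ in $L_2(X)$. On $X$, the difference $F_{j+1}-F_j$ equals

$$g_j:=\sum\phi_{j,z}\,\phi_{j+1,z'}\,(p_{j+1,z'}-p_{j,z}),$$

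where the sum runs over the pairs whose supports share a point $x\in X$.

For such a pair, both cubes contain $B(x,h_{j+1})$. By (2) and (5), the $L_2(Q_z)$-norm of $p_{j+1,z'}-p_{j,z}$ is at most a constant times its $L_2(X\cap B(x,h_{j+1}))$-norm. The latter is bounded by the sum of the two local approximation errors. Hence

$$\|g_j\|_{L_2(\mathbb R^d)}+h_j^r\|\nabla^rg_j\|_{L_2(\mathbb R^d)}\le Ch_j^{s'}.$$

So $F_0+\sum_jg_j$ extends $f^*$, and its $r$-th modulus of smoothness at $t$ is at most $C\sum_jh_j^{s'}\min\{1,t/h_j\}^r\le Ct^{s'}$. This proves (ii).

For the last assertion, take a power cusp and $2m>d$. Since $\nu\eta$ is positive and independent of $\nu$, there is a $\nu\in(d/2,m)$ with $\nu(1+\eta)>m$. The targets in the proof of Theorem 3.4 are bounded in $W_2^m(X)\cap L_\infty(X)$, but by (11) the minimal $W_2^\nu(\mathbb R^d)$-norms of their extensions tend to infinity. By the closed graph theorem, some $f\in W_2^m(X)\cap L_\infty(X)$ has no extension in $W_2^\nu(\mathbb R^d)$, and hence none in $B^{s'}_{2,\infty}(\mathbb R^d)$ for $s'>\nu$. By Theorems 2.5(a) and 3.1, a small multiple of $f$ with noise $\pm1/2$ nevertheless satisfies (i) with $s=m$. $\square$

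To cover arbitrarily small $\lambda$ in Theorem 4.2(b), we compare the SVM with global polynomials.

**Lemma 5.3.** *Let P be noisy, $f^*\ne0$, $0<\tau<1/d$ and $N:=\lceil n^\tau\rceil$. Let $e_N$ be the infimum of $\int\min\{1,|p-f^*|^2\}\,d\mathrm P_X$ over all polynomials $p$ of degree at most $N$ in each variable. Then*

$$\inf_{\lambda>0,\ \gamma\in\Gamma_n}\mathcal E_n(\lambda,\gamma)\gtrapprox\min\{e_N,N^d/n\}.$$

*Proof.* By Lemma 5.2 we may assume $\gamma\ge(\ln n)^2/N$. Put

$$\rho:=\min\{1,N\gamma^2\}/(6d),\qquad L:=\rho N/2\ge c(\ln n)^4,\qquad\lambda_0:=e^{-L}.$$

By (4), on the product of the Bernstein ellipses with parameter $e^\rho$, every $f\in H_\gamma$ is bounded by $e^{3d\rho^2/\gamma^2}\|f\|_{H_\gamma}\le e^L\|f\|_{H_\gamma}$. Its tensor Chebyshev coefficients are therefore at most $2^de^{L-\rho|\alpha|}\|f\|_{H_\gamma}$ in modulus. For large $n$, the truncation $S_Nf$ at degree $N$ in each variable thus satisfies

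$$\sup_{[-1,1]^d}|f-S_Nf|\le C\rho^{-d}e^{-L}\|f\|_{H_\gamma}\le n^{-1}\sqrt{\lambda_0}\,\|f\|_{H_\gamma}. \tag{13}$$

If $\lambda\ge\lambda_0$, then (8), (13) and Lemma 5.1 give $\mathcal E_n\ge ce_N-Cn^{-2}$. Since also $\mathcal E_n\ge c/n$ by Lemma 5.2, we get $\mathcal E_n\ge ce_N$.

If $\lambda<\lambda_0$, it suffices by monotonicity to bound $|w|$ from below at $\lambda=\lambda_0$. Let $x_0\sim\mathrm P_X$ be an independent further input. Let $\mathbf K_+$ be the kernel matrix of $x_0,\dots,x_n$, and put $\mathbf S:=\mathbf K_+(\mathbf K_++n\lambda_0)^{-1}$. By (13), all but $(N+1)^d$ eigenvalues of $\mathbf K_+$ are at most $2\lambda_0/n$. Hence $\operatorname{tr}\mathbf S\le(N+1)^d+1=o(n)$, and $\mathbb E\,\mathbf S_{00}\to0$ by symmetry.

The Schur complement formula gives $\mathbf S_{00}=v/(v+n\lambda_0)$, where

$$v=\Big\|k_\gamma(\cdot,x_0)-\sum_iw_i(x_0)k_\gamma(\cdot,x_i)\Big\|_{H_\gamma}^2+n\lambda_0|w(x_0)|^2.$$

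So $v\le n\lambda_0$ with probability tending to one, and then

$$\Big|g(x_0)-\sum_iw_i(x_0)g(x_i)\Big|\le\sqrt{n\lambda_0}\,\|g\|_{H_\gamma},\qquad g\in H_\gamma. \tag{14}$$

We apply (14) to a sharply peaked function. Let $j\asymp L/(\ln n)^2$ be an odd integer, $T_j$ the Chebyshev polynomial of degree $j$, and $R:=\min\{2,\gamma\sqrt j\}$. Define

$$q(u):=\frac{T_j(u)}{uT_j'(0)},\qquad\phi(t):=q(t/R)\,e^{-t^2/\gamma^2},\qquad g(x):=\prod_{l=1}^d\phi\big(x^{(l)}-x_0^{(l)}\big).$$

Then $g(x_0)=1$. We have $|T_j(u)|\le\min\{1,j|u|\}$ for $|u|\le1$, and $|T_j(u)|\le(2|u|)^j\le e^{ju^2}$ for $|u|\ge1$. Hence $|\phi(t)|\le\min\{1,R/(j|t|)\}$ for $|t|\le2$, and

$$\int g^2\,d\mathrm P_X\le C(R/j)^d\le C(\ln n)^{2d}N^{-d}.$$

The absolute values of the coefficients of $q$ sum to at most $3^j$, and $R\ge\gamma$. So (3) gives $\|g\|^2_{H_\gamma}\le(9j)^{jd}\le e^{CL/\ln n}$, and the right side of (14) is at most $1/2$ for large $n$.

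By Markov's inequality, $\sum_{i\ge1}g(x_i)^2\le Cn(\ln n)^{2d}N^{-d}$ with probability at least $1/2$. Together with (14) and the Cauchy–Schwarz inequality, this gives

$$|w(x_0)|^2\ge\frac{cN^d}{n(\ln n)^{2d}}$$

with probability at least $1/3$. Lemma 5.1 completes the proof. $\square$

*Proof of Theorem 4.2.* (a) Combine Theorem 2.5(b) with Corollary 3.2.

(b) Put $\delta_j:=2^{-j}$, $t_j:=\delta_j^\beta$ and $M_j:=\lceil2^j/j^2\rceil$. For $j\ge j_0$, with $j_0$ large, choose disjoint intervals $I_j=(a_j,a_j+2M_j\delta_j)$ in $(1/4,3/4)$. Write $x=(x^{(1)},x'',x^{(d)})$. Let $\chi(x'')\in[0,1]$ be smooth, compactly supported in $(0,1)^{d-2}$ and equal to $1$ on $[1/4,3/4]^{d-2}$. For $d=2$, put $\chi:=1$. Define

$$\varphi(x^{(1)},x''):=t_j\,\chi(x'')\,\big|\sin\big(\pi(x^{(1)}-a_j)/\delta_j\big)\big|\qquad\text{if }x^{(1)}\in I_j,$$

and $\varphi:=0$ elsewhere. Since $t_j\min\{1,u/\delta_j\}\le u^\beta$ and $\varphi$ vanishes at the endpoints of each $I_j$, the function $\varphi$ is $\beta$-Hölder. Hence

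$$X:=\{x\in(0,1)^{d-1}\times\mathbb R:\ -1<x^{(d)}<\varphi(x^{(1)},x'')\}$$

is a $\beta$-Hölder domain. Above $I_j$, the set $X\cap\{x^{(d)}\ge0\}$ consists of $2M_j$ separate teeth.

On these teeth put $f^*(x):=\pm c_0t_j^{-1/2}(x^{(d)})^m$ with alternating signs, and put $f^*(x):=0$ for $x^{(d)}<0$. Near each point of $X$, the function $f^*$ is a constant multiple of $(x^{(d)})_+^m$. The teeth above $I_j$ have volume at most $Ct_jj^{-2}$, so

$$\|f^*\|^2_{W_2^m(X)}\le Cc_0^2\sum_jj^{-2}.$$

For small $c_0$, the labels $y=f^*(x)\pm1/2$ with equal probabilities define a noisy $\mathrm P\in\mathcal P_m(X)$.

Given a large $N$, let $j$ be minimal with $M_j\ge2N$, so that $\delta_j\asymp1/(N\ln^2N)$. Consider a line parallel to $e_1$ with $\chi(x'')=1$ and $t_j/4<x^{(d)}<t_j/2$. It meets each tooth above $I_j$ in an interval of length at least $\delta_j/2$, on which $|f^*|\ge ct_j^{m-1/2}$. Group these intervals into $M_j$ adjacent pairs.

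Let $p$ have degree at most $N$ in $x^{(1)}$. If both intervals of a pair contain a point with $pf^*>0$, then $p$ changes sign between these points. This happens for at most $N$ pairs. So at least $M_j/2$ pairs contain an interval on which $|p-f^*|\ge|f^*|$. Integrating over the lines gives

$$e_N\ge c\,t_j^{2m-1}\cdot M_j\delta_j\cdot t_j\ge c\,N^{-2m\beta}(\ln N)^{-4m\beta-2}.$$

Lemma 5.3 with $\tau=1/(2m\beta+d)$ proves (b).

(c) We work near one box, as in the proof of Theorem 2.5(b). Let $t$ be a small power of two. Choose a power of two $\rho_0\asymp t^{1/\beta}$, $\rho_0\le t$, such that $\varphi$ oscillates by at most $t$ on cubes of side $\rho_0$.

For each $i$, start with the dyadic cubes $Q'\subset\mathbb R^{d-1}$ of side $t$. Subdivide $Q'$ as long as its side exceeds $\rho_0$ and $Q'\times[it,(i+1)t)$ meets both $X$ and its complement. The final non-empty cells $X\cap(Q'\times[it,(i+1)t))$ satisfy $\varphi\ge(i-1)t$ on $Q'$. Each therefore lies in a column, and these columns have bounded overlap.

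A cube of side $\rho$ is subdivided for at most $C\rho^\beta/t$ values of $i$. Since $\beta<d-1$, the number of cells is at most

$$Ct^{-d}+C\sum_{\rho>\rho_0\text{ dyadic}}\rho^{\beta-(d-1)}/t\le Ct^{-d_\beta}.$$

After removing overlaps between the finitely many boxes, we obtain a partition of $X$. By (6), the piecewise polynomials of degree less than $m$ on this partition approximate $f^*$ within $Ct^m$ in $L_2(\mathrm P_X)$.

By [6, Theorem 11.3], the clipped least squares estimator on a linear space of dimension $M$ has expected error at most $CM\ln n/n$ plus eight times the squared approximation error. Here this is at most $C(t^{-d_\beta}\ln n/n+t^{2m})$. Taking $t\asymp n^{-1/(2m+d_\beta)}$ proves (c). $\square$
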